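\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{convention}{Convention}

\begin{document}

\title{Optimal Gaussian Noise for Threshold Personalized Multi-party Differential Privacy via One Exchange Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When several parties jointly perturb a computation with Gaussian noise, a colluding group can subtract its own contribution. The noise that remains must still meet the privacy budget of every other party. Liu et al.\ expressed the least total variance that achieves this as a linear program (LP), which can have exponentially many constraints, and gave an $\mathcal{O}(n)$ algorithm that solves it for $n$ parties. Their optimality proof develops the structure of optimal solutions through fourteen lemmas and four parameter regimes. In this paper, we give a short and self-contained proof of the same theorem, for all collusion thresholds, sets of output recipients, and privacy budgets. We take the colluding group that holds the most noise and exchange each of its members for an outsider. Adding the resulting inequalities reduces the LP to minimizing a piecewise linear function of one variable. The four regimes then become instances of one formula.
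\end{abstract}

\begin{IEEEkeywords}
Differential privacy, secure multi-party computation, personalized privacy, linear programming, exchange argument.
\end{IEEEkeywords}

\section{Introduction}

Organizations that compute on their pooled data seldom agree on how much privacy they need. A hospital, for example, may ask for a much stronger guarantee than a retailer in the same study. Secure multi-party computation (MPC) hides everything except the result, and differential privacy (DP)~\cite{dwork-roth} limits what the result reveals. Since DP is paid for with noise, one wants to meet each party's requirement with as little noise as possible.

Liu et al.~\cite{liu} studied this question in their framework of threshold personalized multi-party differential privacy (TPMDP). Each of $n$ parties has its own budget, at most $t$ parties collude, and only designated parties receive the output. In their mechanism every party contributes independent Gaussian noise, and the variances are chosen by a linear program (LP). Their main theorem~\cite[Theorem~3]{liu} says that an explicit algorithm solves this LP in $\mathcal{O}(n)$ steps, and it gives the optimal value in closed form.

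We give a simpler proof of this theorem. Consider the assignments in which the parties first share enough noise to meet a common level $\lambda$, and each party that needs more than $\lambda$ adds the difference itself. These assignments are plainly feasible. Our main step shows that \emph{every} feasible assignment costs at least as much as one of them. The appropriate level is the variance left over by the colluding group that holds the most noise, and the comparison needs only single exchanges with that group. It then remains to minimize over $\lambda$.

The argument treats all parameter regimes together and does not use LP duality. The only outside result we need is linear-time selection, for the running time. The theorem and the algorithm are due to Liu et al. Our contribution is the proof, together with the single formula that it yields.

\section{Preliminaries}

In this section, we fix notation and recall the Gaussian mechanism.

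\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, $\bar A=[n]\setminus A$, and $z_+=\max\{z,0\}$. For $y\in\mathbb{R}^n$ and $S\subseteq[n]$, let $y(S)=\sum_{i\in S}y_i$. The set $A-j+i$ is $A$ with $j$ removed and $i$ inserted. As in~\cite{liu}, arithmetic operations and comparisons have unit cost. An element of any prescribed rank among $n$ numbers can be found in $\mathcal{O}(n)$ steps in the worst case~\cite{blum}.

\subsection{DP and Gaussian Mechanism}

Suppose that party $j$ requires $(\epsilon_j,\delta_j)$-DP and that its input can move a query $F$ by at most $\Delta_j$ in $\ell_2$-norm. Adding noise $\mathcal{N}(0,\sigma^2I)$ to $F$ meets this requirement once $\sigma^2$ reaches a threshold determined by $(\epsilon_j,\delta_j,\Delta_j)$~\cite{balle}. We call this threshold the \emph{demand} $a_j$ of party $j$; it is written $\sigma_{\Gamma_j}^2$ in~\cite{liu}. Following~\cite{liu}, we count the computation of one demand as $\mathcal{O}(1)$ steps. Our proofs hold for arbitrary real demands $a_j\ge0$.

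\section{Problem Formulation}

\subsection{Computation and Threat Model}

Party $i$ samples $X_i\sim\mathcal{N}(0,y_iI)$. An MPC protocol reveals $F+\sum_iX_i$ to the set $U^+$ of \emph{active} parties and reveals nothing to the set $U^-=[n]\setminus U^+$ of \emph{non-active} parties. As in~\cite{liu}, we assume $1\le t\le n-1$ and $U^+\ne\emptyset$, since otherwise there is no constraint. Throughout, let
\[
u=|U^+|,\qquad k=n-t,\qquad m=k-u+1 .
\]
The integer $m$ may be zero or negative.

By a \emph{coalition} we mean a set of exactly $t$ parties, at least one of which is active. A coalition $A$ sees the output and knows its own noise, so the variance that protects the other parties is $y(\bar A)$.

\subsection{Optimization Objective}

These considerations lead to the LP of~\cite[Eq.~(6)]{liu}:
\begin{equation}\label{eq:lp}
\begin{aligned}
&\text{minimize } y([n]) \text{ over } y\in\mathbb{R}_{\ge0}^n\text{ subject to}\\
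&y(\bar A)\ge a_j\quad\text{for all coalitions $A$ and all $j\in\bar A$.}
\end{aligned}
\end{equation}
With a suitably private MPC protocol, every feasible $y$ gives a TPMDP mechanism~\cite[Theorem~1]{liu}. This fact motivates Eq.~\eqref{eq:lp}, but we do not use it: the theorem to be proved concerns the LP alone.

A sole active party belongs to every coalition, so its demand occurs in no constraint. The following convention therefore leaves the LP unchanged.

\begin{convention}\label{conv}
If $U^+=\{p\}$, we set $a_p=0$.
\end{convention}

We denote by $a_{(i)}$, $a_{(i^+)}$, and $a_{(i^-)}$ the $i$-th largest demand in $[n]$, $U^+$, and $U^-$, respectively, counted with multiplicity. If the set has fewer than $i$ members, the value is $0$.

\section{Optimal Multi-party Gaussian Mechanism}\label{sec:main}

We first solve Eq.~\eqref{eq:lp} by one formula and then deduce the theorem of Liu et al. All proofs appear in the appendices.

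\subsection{Reduction to One Variable}\label{sec:reduction}

A common noise level can be shared among all parties or among the non-active parties only. The choice is governed by the identity
\begin{equation}\label{eq:identity}
tm-(t-1)k=n-tu .
\end{equation}
Define shares $w\in\mathbb{R}^n_{\ge0}$ and their sum $\tau=w([n])$ as follows.
\begin{itemize}
\item If $tu\ge n$, let $w_i=1/k$ for all $i$. Then $\tau=1+t/k$.
\item If $tu<n$, then $m\ge1$ by Eq.~\eqref{eq:identity}. Let $w_i=1/m$ on $U^-$ and $w_i=0$ on $U^+$. As $|U^-|=m+t-1$, we have $\tau=1+(t-1)/m$.
\end{itemize}
In both cases, Eq.~\eqref{eq:identity} gives
\begin{equation}\label{eq:tau}
\tau\ge1,\qquad(\tau-1)k\le t,\qquad(\tau-1)m\le t-1 .
\end{equation}
For a level $\lambda\ge0$, define the assignment $y^\lambda$ and its total variance $\varphi(\lambda)$ by
\[
y_i^\lambda=\lambda w_i+(a_i-\lambda)_+,\qquad
\varphi(\lambda)=\tau\lambda+\sum_{j=1}^n(a_j-\lambda)_+ .
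\]

\begin{lemma}\label{lem:upper}
For every $\lambda\ge0$, the assignment $y^\lambda$ is feasible for Eq.~\eqref{eq:lp}.
\end{lemma}

\begin{lemma}\label{lem:lower}
For every feasible $y$, there is a $\lambda\ge0$ such that $y([n])\ge\varphi(\lambda)$.
\end{lemma}

The two lemmas show that the optimal value is $\min_{\lambda\ge0}\varphi(\lambda)$. Call $\xi\in[n]$ a \emph{critical rank} if $\tau\le\xi\le\tau+1$. Since $1\le\tau\le t+1\le n$, the integer $\lceil\tau\rceil$ is always a critical rank.

\begin{theorem}\label{thm:formula}
For every critical rank $\xi$, the assignment $y^\lambda$ with $\lambda=a_{(\xi)}$ is optimal for Eq.~\eqref{eq:lp}. The optimal value is
\begin{equation}\label{eq:value}
v=\sum_{i=1}^{\xi-1}a_{(i)}+(\tau+1-\xi)\,a_{(\xi)} .
\end{equation}
\end{theorem}

In words, the least total variance is the sum of the $\tau$ largest demands, with the last one counted fractionally when $\tau$ is not an integer.

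\subsection{Utility-Maximizing Algorithm}\label{sec:algorithm}

We now restate~\cite[Alg.~3]{liu} in our notation, using variances throughout. It distinguishes four subcases.

\smallskip
\noindent\textbf{Subcase 1} ($u\ge k+1$) and \textbf{Subcase 3} ($2\le u\le k$, $tu\ge n$). Let $\xi=\min\{\lfloor(2n-t)/k\rfloor,\,t+1\}$ and output
\begin{equation}\label{eq:rule}
y_i=\begin{cases}
a_{(\xi)}/k,& a_i\le a_{(\xi)},\\
a_i-\frac{k-1}{k}\,a_{(\xi)},& a_i>a_{(\xi)}.
\end{cases}
\end{equation}

\noindent\textbf{Subcase 2} ($u=1$). The active party gets $0$. Let $\xi=\min\{\lfloor(2n-t-1)/k\rfloor,\,t\}$. If $t\ge2$, apply Eq.~\eqref{eq:rule} on $U^-$ with $a_{(\xi^-)}$ in place of $a_{(\xi)}$. If $t=1$, each party in $U^-$ gets $a_{(1^-)}/(n-1)$.

\smallskip
\noindent\textbf{Subcase 4} ($2\le u\le k$, $tu<n$). Let
\[
\alpha=\max\{a_{(1^-)},a_{(2^+)}\},\qquad
\beta=\max\{a_{(1^+)},a_{(2^-)}\}.
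\]
\begin{itemize}
\item[(a)] If $t=1$ or $\alpha\le\beta$, output $\alpha/m$ on $U^-$ and $(a_i-\alpha)_+$ on $U^+$.
\item[(b)] Otherwise, output $\alpha-\frac{m-1}{m}\beta$ for $i\in U^-$ with $a_i=a_{(1^-)}$, output $\beta/m$ on the rest of $U^-$, and output $0$ on $U^+$.
\end{itemize}

\begin{theorem}[Liu et al.~{\cite[Theorem 3]{liu}}]\label{thm:main}
This algorithm returns an optimal solution of Eq.~\eqref{eq:lp} in $\mathcal{O}(n)$ steps. With $\xi$ as defined in each subcase, the optimal value is
\[
\begin{cases}
\sum_{i<\xi}a_{(i)}+\big(\frac{2n-t}{n-t}-\xi\big)a_{(\xi)},&\text{Subcases 1, 3},\\[4pt]
\sum_{i<\xi}a_{(i^-)}+\big(\frac{2n-t-1}{n-t}-\xi\big)a_{(\xi^-)},&\text{Subcase 2},\\[4pt]
a_{(1)}+\frac{t-1}{n-u-t+1}\,a_{(2)},&\text{Subcase 4}.
\end{cases}
\]
\end{theorem}

Theorem~\ref{thm:main} follows from Theorem~\ref{thm:formula} by substitution, because every branch outputs $y^\lambda$ with $\lambda$ a demand of critical rank. The case $U^+=[n]$, stated separately as~\cite[Theorem~2]{liu}, falls under Subcase~1.

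\textbf{Comparison with existing works}: The only earlier proof that we know of is the one in~\cite{liu}. It rearranges a feasible solution into sorted order, derives necessary conditions for optimality by a series of perturbations, and compares the candidates that survive. This is done first for $U^+=[n]$ and then with separate orderings on $U^+$ and $U^-$. Altogether it uses fourteen lemmas, one corollary, and six conventions. Lemma~\ref{lem:lower} replaces this structural analysis with a direct bound on an arbitrary feasible solution. The subcases enter our proof only when we match the formula to the published algorithm.

\section{Related Work}

\textbf{Multi-party differential privacy}. Distributed noise generation goes back to Dwork et al.~\cite{odo}. Beimel et al.~\cite{beimel} studied DP against coalitions of bounded size, and Jorgensen et al.~\cite{jorgensen} studied personalized budgets. For equal budgets, dividing the required variance by the number of parties outside a coalition is standard; see, e.g.,~\cite{heikkila}. The idea of topping up a common share for the most demanding parties is already present in~\cite{liu}, as are both choices of shares $w$.

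\textbf{Exchange arguments}. The complements of coalitions are the bases of a matroid. Our comparison of a lightest basis with its single exchanges is the standard device of sensitivity analysis for spanning trees and matroids, due to Tarjan~\cite{tarjan} and Libura~\cite{libura}; see also Jukna and Seiwert~\cite[Lemma~1]{jukna}. When all demands equal $1$, Eq.~\eqref{eq:lp} is the dual of fractional base packing. For $u\ge2$, its value $\tau$ is therefore the strength of that matroid, by a theorem of Edmonds (see~\cite{truong}). We do not rely on any of these results.

\textbf{Sums of largest values}. Writing a sum of largest values as the minimum of a function such as $\varphi$ is a known technique, used by Rockafellar and Uryasev~\cite{rockafellar} and by Ogryczak and Tamir~\cite{ogryczak}. We include the short verification that we need.

\section{Conclusions}

We have given an elementary proof of the optimality theorem of Liu et al.\ for the multi-party Gaussian mechanism. Exchanges with the heaviest coalition reduce their LP to a problem in one variable. The proof also shows that the threshold and the number of active parties affect the optimal value only through the number $\tau$, once the demand of a sole active party is discarded.

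\appendices

\section{Proofs in Section~\ref{sec:reduction}}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
The complement of a coalition $A$ has $k$ members. At most $u-1$ of them are active, so at least $m$ are non-active. Hence $w(\bar A)\ge1$ for either choice of $w$. For $j\in\bar A$, it follows that $y^\lambda(\bar A)\ge\lambda+(a_j-\lambda)_+\ge a_j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Choose a coalition $A$ that maximizes $y(A)$, and let $\lambda=y(\bar A)$. Say that $i\in\bar A$ \emph{can replace} $j\in A$ if $A-j+i$ is a coalition. Let $c_j$ be the largest $y_i$ among the parties that can replace $j$, with $c_j=0$ if there are none. Then
\begin{equation}\label{eq:swap}
y_j\ge c_j+(a_j-\lambda)_+\qquad\text{for all } j\in A .
\end{equation}
Indeed, if $i$ attains $c_j$, then the maximality of $A$ gives $y_j\ge c_j$, and the constraint for $A-j+i$ and party $j$ gives $\lambda-c_j+y_j\ge a_j$. If no party can replace $j$, then $U^+=\{j\}$, so $a_j=0$ by Convention~\ref{conv} and Eq.~\eqref{eq:swap} just says $y_j\ge0$.

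Every $j\in\bar A$ has $a_j\le\lambda$ by feasibility. Summing Eq.~\eqref{eq:swap} over $A$ and adding $y(\bar A)=\lambda$ therefore gives
\[
y([n])\ge\lambda+\sum_{j\in A}c_j+\sum_{j=1}^n(a_j-\lambda)_+ .
\]
It remains to show that $\sum_{j\in A}c_j\ge(\tau-1)\lambda$.

Fix an active $p\in A$, and let $\mu=\max_{i\in\bar A}y_i$ and $\nu=c_p$, so that $0\le\nu\le\mu$. Any party in $\bar A$ can replace any member of $A$ other than $p$. Thus
\begin{equation}\label{eq:inside}
\sum_{j\in A}c_j=\nu+(t-1)\mu=t\nu+(t-1)(\mu-\nu).
\end{equation}
On the other hand,
\begin{equation}\label{eq:outside}
\lambda\le(u-1)\nu+m\mu=k\nu+m(\mu-\nu).
\end{equation}
This is clear if $\nu=\mu$. If $\nu<\mu$, then some party in $\bar A$ cannot replace $p$, so $p$ is the only active member of $A$. In that case $\bar A$ consists of $u-1$ active parties, which can replace $p$ and so have $y_i\le\nu$, and $m$ other parties, which have $y_i\le\mu$. This proves Eq.~\eqref{eq:outside}.

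By Eq.~\eqref{eq:tau}, multiplying Eq.~\eqref{eq:outside} by $\tau-1$ gives
\[
(\tau-1)\lambda\le t\nu+(t-1)(\mu-\nu),
\]
and the right-hand side is $\sum_{j\in A}c_j$ by Eq.~\eqref{eq:inside}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
By Lemmas~\ref{lem:upper} and~\ref{lem:lower}, $y^\lambda$ is optimal whenever $\lambda$ minimizes $\varphi$. The function $\varphi$ is continuous and piecewise linear, with slope $\tau-|\{j:a_j>\lambda\}|$. The slope is at most $\tau-\xi\le0$ for $\lambda<a_{(\xi)}$ and at least $\tau-\xi+1\ge0$ for $\lambda>a_{(\xi)}$. So $a_{(\xi)}$ is a minimizer, and
\[
\varphi(a_{(\xi)})=\tau a_{(\xi)}+\sum_{i<\xi}\big(a_{(i)}-a_{(\xi)}\big),
\]
which is Eq.~\eqref{eq:value}.
\end{proof}

\section{Proof in Section~\ref{sec:algorithm}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We check that each branch outputs $y^\lambda$, where $\lambda$ is a demand of critical rank. Theorem~\ref{thm:formula} then gives optimality and the value.

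\emph{Subcases 1 and 3.} Here $tu\ge n$; in Subcase~1 this follows from $t(k+1)\ge t+k$. Thus $w_i=1/k$, $\tau\le t+1$, and $(2n-t)/k=\tau+1$. So $\xi=\min\{\lfloor\tau+1\rfloor,t+1\}$ is critical, and Eq.~\eqref{eq:rule} is $y^\lambda$ for $\lambda=a_{(\xi)}$. Eq.~\eqref{eq:value} is the stated value.

\emph{Subcase 2.} Here $tu<n$ and $m=k$, so $\tau=1+(t-1)/k\le t$ and $(2n-t-1)/k=\tau+1$. So $\xi=\min\{\lfloor\tau+1\rfloor,t\}$ is critical. By Convention~\ref{conv}, $a_{(i)}=a_{(i^-)}$ for $i\le n-1$. The output is therefore $y^\lambda$ for $\lambda=a_{(\xi)}$. This includes $t=1$, where $\xi=1$ and $k=n-1$. Eq.~\eqref{eq:value} is again the stated value.

\emph{Subcase 4.} Here $2t\le tu<n$, so $t<k$ and $1\le\tau<2$ by Eq.~\eqref{eq:tau}. Hence the rank $2$ is critical, and Eq.~\eqref{eq:value} with $\xi=2$ is the stated value. If $t=1$, then $\tau=1$ and the rank $1$ is critical as well.

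Order the parties by decreasing demand, breaking ties arbitrarily, and let $i^+$ and $i^-$ be the $i$-th active and the $i$-th non-active party. The first two parties are $\{1^+,2^+\}$, $\{1^+,1^-\}$, or $\{1^-,2^-\}$. Each of these pairs has one member in $\{1^-,2^+\}$ and the other in $\{1^+,2^-\}$. Consequently,
\[
\max\{\alpha,\beta\}=a_{(1)},\qquad\min\{\alpha,\beta\}=a_{(2)} .
\]
Branch (a) outputs $y^\alpha$, because no non-active demand exceeds $\alpha$. In this branch either $\alpha=a_{(2)}$, or $t=1$ and $\alpha=a_{(1)}$. In branch (b), we have $\alpha>\beta=a_{(2)}$ and $\beta\ge a_{(1^+)}$. So $1^-$ is the only party whose demand exceeds $\beta$, and that demand is $\alpha$. The output is thus $y^\beta$. In each case the level has critical rank.

\emph{Running time.} The algorithm computes $n$ demands, selects a constant number of order statistics~\cite{blum}, and evaluates one constant-size expression per party. This takes $\mathcal{O}(n)$ steps in total.
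\end{proof}

\end{document}
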